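# The Most Probable Activation Pattern of a ReLU Network: Tight Limits on Finding It

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how well the most probable activation pattern of a ReLU network with Gaussian inputs can be approximated in polynomial time. Suppose the network has one hidden layer of $N$ neurons and some pattern has probability at least $e^{-N/\rho}$, where $\rho$ is large. We show that the best probability an efficient algorithm can guarantee is $\exp(-\Theta(N/\log^{3/2}\rho))$, unless $\mathsf{NP}\subseteq\mathsf{BPP}$. When the pre-activations have mean zero, the answer is $\exp(-\Theta(N/(\rho\log\rho)^{1/3}))$. A deterministic, sample-free algorithm attains both bounds. For two hidden layers of width $n$, the answer is $2^{-(1+o(1))n}$, so the second layer can be predicted no better than a sequence of fair coins. All three lower bounds also apply to the most probable affine function realized by the network.

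## 1 Introduction

A ReLU network is piecewise affine, and the piece applied to an input is determined by which neurons are active. Networks often use far fewer pieces than their size allows [1], which suggests describing a network by the pieces that its inputs are likely to visit. Chaudhari and Moura [2] developed this view for Gaussian and Gaussian mixture inputs. They expressed the probability of each activation pattern through orthant probabilities and proposed a sample-free search for the most probable patterns. Their search fixes neurons of low marginal entropy and branches on the others. It has no guarantee once the branching is capped.

The probability of a *given* pattern is the Gaussian measure of a polyhedron, which can be approximated to small relative error in randomized polynomial time [3]. The difficulty lies in choosing the pattern. We therefore ask:

*If a network has a pattern that is far more likely than chance, how likely a pattern can an efficient algorithm find?*

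Several neighboring problems have been studied. Counting linear regions is hard [4], as is finding the most probable output of a hidden Markov model [5]. Sample-free estimates of expected outputs can outperform sampling on wide random networks [6]. The closest hardness result we know is due to de Castro [7], who encodes maximum independent sets in the most probable signs of a weakly correlated Gaussian vector, in a study of Delaunay triangulations. We know of no earlier matching upper and lower bounds for our question.

Call $-\log P(\zeta=\zeta')$ the *cost* of a pattern $\zeta'$, and suppose that some pattern has cost at most $N/\rho$. Our contributions are the following.

- For one hidden layer, the least cost that can be guaranteed in polynomial time is $\Theta(N/\log^{3/2}\rho)$. This holds for every large constant $\rho$ and for $\rho=N^\alpha$ with $0<\alpha<1$ (Propositions 1 and 3).
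- For one hidden layer with centered pre-activations, it is $\Theta(N/(\rho\log\rho)^{1/3})$ over the same range (Propositions 1 and 3). Biases thus turn a polynomial gain in $\rho$ into a logarithmic one.
- For two hidden layers of width $n$, it is $(1+o(1))\,n\log 2$ as $\rho\to\infty$. The lower bound persists when some pattern has cost only $n^{\delta}$, for any fixed $\delta>0$ (Propositions 2 and 4).

The first two results equally describe the problem of finding the most likely orthant of a Gaussian vector, which is joint prediction in the multivariate probit model [8].

## 2 Background

We consider feed-forward ReLU networks with rational parameters and $N$ hidden neurons. The input $x\in\mathbb R^d$ follows the standard Gaussian law $\gamma$. Other Gaussian inputs can be absorbed into the first layer, and Appendix A treats mixtures. We write $Z$ for a standard normal variable, with density $\phi$ and CDF $\Phi$. Logarithms are natural. The symbols $c,C$ denote positive absolute constants that may change between uses, and $\rho_0$ is a sufficiently large absolute constant.

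**Definition 1.** The *activation pattern* $\zeta(x)\in\{0,1\}^N$ records which pre-activations are positive. We set
$$\operatorname{cost}(\zeta')=-\log P(\zeta(x)=\zeta'),\qquad \operatorname{opt}=\min_{\zeta'}\operatorname{cost}(\zeta').$$
A network with one hidden layer has pre-activations $h_i(x)=w_i^\top x+b_i$. It is *centered* if every $b_i$ is zero.

*Example:* Let $h_i=N^{-1/4}x_0+x_i$. Given $x_0\ge N^{1/4}\sqrt{2\log N}$, all neurons are active with probability at least $1/2$, so $\operatorname{opt}=O(\sqrt N\log N)$. Every marginal probability is $1/2$, so entropy thresholding fixes no neuron. A typical sample has $N/2+o(N)$ active neurons. Since the neurons are i.i.d. given $x_0$, such a pattern has cost $(1-o(1))N\log 2$ or more. Hence both marginals and samples can miss a pattern that is far more likely than chance.

We use three standard results.

- **Šidák's inequality [9].** Centered, jointly Gaussian variables satisfy $P(|X_i|<a_i\ \forall i)\ge\prod_iP(|X_i|<a_i)$.
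- **Prékopa's theorem [10].** Marginals of log-concave functions are log-concave.
- **Talagrand's inequality [11].** Every law $\mu$ has a coupling $X\sim\mu$, $G\sim\gamma$ with $E\|X-G\|^2\le2\,\mathrm{KL}(\mu\|\gamma)$.

The last result gives, for every law $\mu$ and closed set $A$,
$$\|E_\mu X\|^2\le 2\,\mathrm{KL}(\mu\|\gamma),\qquad E\operatorname{dist}(G,A)^2\le-2\log\gamma(A).\tag{1}$$

## 3 Lower Bounds for the Most Probable Pattern

All our constructions start from a system of linear forms $t_1,\dots,t_M$, called *tests*, in real variables $u=(u_0,\dots,u_D)$. Test $j$ *fails* at $u$ if
$$\big||t_j(u)|-|u_0|\big|\ge|u_0|/4 .$$

**Lemma 1.** *There is a constant $\kappa>0$ for which it is NP-hard to distinguish the following cases.*

- *Yes: some $u^*\in\{\pm1\}^{D+1}$ with $u^*_0=1$ has $t_j(u^*)=\pm1$ for all $j$.*
- *No: at every $u\in\mathbb R^{D+1}$, at least $\kappa M$ tests fail.*

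*Here $D+1\le M$, all nonzero coefficients are $\pm1$, each test involves at most four of $u_1,\dots,u_D$, and each of these variables occurs in at most six tests.*

*Proof.* Consider formulas with $m$ clauses, each on three distinct variables, in which every variable occurs five times. For some $\kappa_0>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least $\kappa_0m$ clauses [12].

Encode true as $1$ and false as $-1$, and give each clause a slack variable $s$. Include each original or slack variable as a test. For a clause with literals $l_1,l_2,l_3$, include the test $l_1+l_2+l_3+s-u_0$. Thus $M\le3m$. When $u_0=1$ and the literals are $\pm1$, some $s=\pm1$ makes the clause test equal $\pm1$ exactly when the clause is satisfied. This gives the Yes case.

In the No case, all tests fail if $u_0=0$. Otherwise, scale so that $u_0=1$ and round each variable to the nearest sign. Suppose a clause test and the four tests of its variables do not fail. The rounded value of the clause test is then an odd integer within $5/4$ of $\{\pm1\}$. It equals $\pm1$, so the clause is satisfied. Each failing test affects at most five clauses, and we may take $\kappa=\kappa_0/15$. ∎

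By the Cauchy–Schwarz inequality, these systems satisfy
$$\sum_jt_j(u)^2\le5Mu_0^2+30\sum_{i\ge1}u_i^2.\tag{2}$$

### 3.1 One hidden layer

Split the input as $x=(v,z)$ with $\dim v\le M$ and $z\in\mathbb R^N$. Let $h_i=a_i(v)+z_i$, where each $a_i$ is affine. Given $v$, the neurons are independent, and neuron $i$ is uncertain when $a_i(v)$ is small.

**Lemma 2.** *Let $U(v)$ count the indices with $|a_i(v)|\le1$. Then*
$$\operatorname{opt}\ge\inf_v\Big[\tfrac14\|v\|^2+\tfrac16U(v)\Big]-M.\tag{3}$$
*If $|a_i|\ge r>0$ on a convex set $B$ for every $i$, then*
$$\operatorname{opt}\le-\log\gamma(B)+Ne^{-r^2/2}.\tag{4}$$

*Proof.* Given $v$, every pattern has probability at most $\Phi(1)^{U(v)}\le e^{-U(v)/6}$. Averaging and using $Ee^{\|v\|^2/4}\le2^{M/2}$ gives (3). On $B$, each $a_i$ has constant sign. The pattern with these signs has probability at least $\gamma(B)\Phi(r)^N$, and $-\log\Phi(r)\le2\Phi(-r)\le e^{-r^2/2}$. ∎

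We now place a *fence* of thresholds over the values at which a test fails. Fewer thresholds allow more copies of each, and hence a larger penalty for failure.

**Proposition 1.** *Let $\rho\ge\rho_0$ be fixed, or let $\rho=N^\alpha$ for a fixed rational $\alpha\in(0,1)$. For networks with one hidden layer, it is NP-hard to distinguish $\operatorname{opt}\le N/\rho$ from*
$$\operatorname{opt}\ge\frac{cN}{\log^{3/2}\rho}.$$
*For centered networks, it is NP-hard to distinguish $\operatorname{opt}\le N/\rho$ from*
$$\operatorname{opt}\ge\frac{cN}{(\rho\log\rho)^{1/3}}.$$

*Proof.* Let $R$ be a large integer, and put $N=MR$ and $r=\lceil\sqrt{2\log R}\,\rceil$. Then $Ne^{-r^2/2}\le M$. Each test receives $R$ neurons, whose functions $a_i$ cycle through a fence of $J\le R$ functions. Each fence function is therefore used at least $R/(2J)$ times per test.

*General networks.* Fix $u_0=1$, let $v=(u_1,\dots,u_D)$, and write $\Delta(t)=\big||t|-1\big|$. Consider all numbers $\delta_q=\frac14(1+\frac1{2r})^q\le R$ with integer $q\ge0$. For each of the at most four $\theta$ with $\Delta(\theta)=\delta_q$, the fence contains
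$$g(t)=2r(t-\theta)/\delta_q ,$$
evaluated at $t=t_j(u)$. Its size is $J=O(r\log R)=O(\log^{3/2}R)$, and it has two properties.

- If $\Delta(t)\le1/8$, then every $g$ has $|g(t)|\ge r$, because $|t-\theta|\ge\delta_q-1/8\ge\delta_q/2$.
- If $1/4\le\Delta(t)\le R$, then some $g$ has $|g(t)|\le1$. Indeed, take the largest $\delta_q\le\Delta(t)$. Moving $t$ toward the nearer of $\pm1$ by $\Delta(t)-\delta_q\le\delta_q/(2r)$ reaches a threshold $\theta$.

In the Yes case, let $B$ be the cube of half-width $1/100$ around $(u_1^*,\dots,u_D^*)$. Each side has Gaussian measure at least $e^{-6}$, and every test stays within $1/20$ of $\pm1$ on $B$. Thus (4) gives $\operatorname{opt}\le7M$.

In the No case, fix $v$. If at least $\kappa M/2$ failing tests have $\Delta(t_j)\le R$, then $U(v)\ge\kappa N/(4J)$. Otherwise, at least $\kappa M/2$ tests have $|t_j|>R$, and (2) gives $\|v\|^2\ge(\kappa R^2/2-5)M/30\ge N$. By (3),
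$$\operatorname{opt}\ge\frac{\kappa N}{24J}-\frac NR\ge\frac{cN}{\log^{3/2}R}.$$

*Centered networks.* Let $v=(v_0,\dots,v_D)$, with $u_0=v_0/\lceil\sqrt M\rceil$ and $u_i=v_i$ for $i\ge1$. By (2),
$$\sum_j(t_j^2+u_0^2)\le30\|v\|^2.\tag{5}$$
Put $S=\lceil(R/r)^{1/3}\rceil$. The fence consists of the linear forms
$$10r(t_j-\theta u_0)\qquad\text{and}\qquad10r(u_0-\theta t_j),$$
where $\theta$ runs over the multiples of $1/(10rS)$ in $[-4/5,4/5]$. Its size is $J\le34rS$.

In the Yes case, use the previous cube together with $0.99\le u_0\le1$. This box has measure at least $e^{-6(D+1)-2M}\ge e^{-8M}$. On it, every fence form has absolute value at least $10r(0.95-0.8\cdot1.05)\ge r$. Hence $\operatorname{opt}\le9M$.

If test $j$ fails, then one of $t_j,u_0$ equals the other times a number in $[-4/5,4/5]$. If also $\max(|t_j|,|u_0|)\le S$, the nearest $\theta$ gives a fence form of absolute value at most $1$. In the No case, therefore, every $v$ has either $U(v)\ge\kappa N/(4J)$ or, by (5), $\|v\|^2\ge\kappa MS^2/60$. Thus
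$$\operatorname{opt}\ge c\min\Big\{\frac N{rS},\,MS^2\Big\}-M\ge\frac{cN}{(R\log R)^{1/3}}.$$

It remains to choose $R\in[9\rho,18\rho]$. For fixed $\rho$, take $R=\lceil9\rho\rceil$. For $\rho=N^\alpha$, take $R=\lceil(9M^\alpha)^{1/(1-\alpha)}\rceil$. Both reductions run in polynomial time. ∎

In these networks, each neuron reads at most six inputs. The covariance of the pre-activations is at least the identity, so the invertibility hypothesis of [2, Proposition 1] holds.

### 3.2 Two hidden layers

A second layer lets each neuron detect the failure of almost any combination of tests. We amplify the gap using random linear combinations, a standard device for linear equations (see, e.g., [13]).

**Proposition 2.** *Fix $\delta\in(0,1)$. For networks with two hidden layers of width $n$, it is NP-hard to distinguish $\operatorname{opt}\le n^\delta$ from $\operatorname{opt}\ge(1-\delta)\,n\log2$.*

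*Proof.* Fix $u_0=1$ and let $u_1,\dots,u_D$ be inputs. Choose $q$ with $(1-\kappa)^q\le\delta/4$, and put $A=\lceil2^{q+5}/\delta\rceil$. A *check* $\chi$ consists of indices $j_1,\dots,j_q\in\{1,\dots,M\}$ and coefficients $\lambda_1,\dots,\lambda_q\in\{1,\dots,A\}$. The trapezoid
$$\tau(y)=2\big[\operatorname{relu}(y+1)-\operatorname{relu}(y+\tfrac12)-\operatorname{relu}(y-\tfrac12)+\operatorname{relu}(y-1)\big]$$
is nonnegative, equals $1$ for $|y|\le1/2$, and vanishes for $|y|\ge1$. Define
$$y_{\chi,e}(u)=\sum_{a=1}^q\lambda_a\big(t_{j_a}(u)-e_a\big),\qquad T_\chi(u)=\sum_{e\in\{\pm1\}^q}\tau(y_{\chi,e}(u)).$$

The first layer contains the $2^{q+2}$ neurons needed for each $T_\chi$. Make $M^{\lceil2/\delta\rceil}$ copies of each check. Copy $i$ of $\chi$ receives a new input $z_i$, a first-layer neuron $\operatorname{relu}(z_i+n)$, and a second-layer pre-activation
$$h_i=\operatorname{relu}(z_i+n)-n+(n+1)T_\chi(u),$$
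where $n$ is the total width of the first layer. Pad the second layer to width $n$ with constant neurons. For large $M$, there are at least $(1-\delta/2)n$ copies.

In the Yes case, every $y_{\chi,e}(u^*)$ is an even integer, and for each $\chi$ one of them is zero. On the cube of half-width $1/(10qA)$ around $u^*$, these values move by at most $2/5$. The trapezoid neurons therefore have a constant pattern on this cube, and every $T_\chi\ge1$, which forces every $h_i\ge1$. With probability at least $1/2$, all $z_i$ exceed $-n$. Hence $\operatorname{opt}\le O_\delta(M)\le M^2\le n^\delta$ for large $M$.

In the No case, fix $u$ and draw a uniformly random check. It contains a failing test $j_a$ except with probability $\delta/4$. For that test, $|t_{j_a}-e_a|\ge1/4$ for either sign $e_a$. Given $e$ and the other coefficients, at most eight values of $\lambda_a$ make $|y_{\chi,e}|<1$. The fraction of checks with $T_\chi(u)\ne0$ is thus at most $\delta/4+2^{q+3}/A\le\delta/2$.

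When $T_\chi(u)=0$, we have $h_i>0$ exactly when $z_i>0$. Given any $u$, at least $(1-\delta/2)^2n\ge(1-\delta)n$ neurons are therefore independent fair coins. Every pattern has probability at most $2^{-(1-\delta)n}$. ∎

The two propositions have three further consequences.

First, they limit search algorithms. The probability of a proposed pattern can be checked within a factor of two in randomized polynomial time [3]. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no polynomial-time algorithm can even guarantee a *list* containing a pattern whose cost is below these bounds, after adjusting $c$ and $\delta$. This covers every polynomial-time refinement of the search in [2].

Second, they hold for affine functions. Let the scalar output be the sum of the last hidden layer's activations. For each uncertain neuron used in a No case, the derivative of the output with respect to $z_i$ is that neuron's activation bit. The same estimates thus bound the probability of every affine function. In a Yes case, an affine function is at least as likely as any pattern that realizes it.

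Third, Monte Carlo search has essentially the right dependence on the largest probability. The reductions for Proposition 1 allow $R$ as large as $e^{o(M)}$, and their Yes instances have a pattern of probability at least $p=e^{-9M}$. The randomized Gap Exponential Time Hypothesis [14] implies that the satisfiability problem in Lemma 1 requires time $e^{\Omega(M)}$. Under this hypothesis, time $p^{-o(1)}\operatorname{poly}(N)$ does not suffice to beat Proposition 1. In contrast, $O(1/p)$ samples contain an optimal pattern with high constant probability.

## 4 Approximating the mode of $\zeta$

We now show that all three lower bounds are attained.

**Proposition 3.** *There is a deterministic polynomial-time algorithm that, given $\rho\in[\rho_0,N]$ and a network with one hidden layer and $\operatorname{opt}\le N/\rho$, returns a pattern of cost at most $CN/\log^{3/2}\rho$. For centered networks, the cost is at most $CN/(\rho\log\rho)^{1/3}$.*

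The algorithm first sets aside a few directions that affect many neurons, in the spirit of outlier removal [15]. It then seeks a short vector at which most neurons are far from switching. For this it uses a semidefinite relaxation with Gaussian rounding, as in [16]. With biases, any one rounding scale may bring many neurons close to their thresholds, so we average over geometric scales. A related choice among scales appears in Zwick's algorithm for nearly satisfiable Horn formulas [17].

### 4.1 One hidden layer

Discard constant neurons and rescale the others so that $1/2\le\|w_i\|\le1$. Round $\rho$ down to a power of four, and set
$$k=N/\rho,\qquad\eta=\rho^{-1/2},\qquad r=\big\lfloor\tfrac14\sqrt{\log\rho}\big\rfloor.$$
For a subspace $V$, let $\Pi$ be the orthogonal projection onto $V^\perp$ and put $\sigma_i^2=\|\Pi w_i\|^2+\eta^2$.

**Lemma 3.** *In polynomial time one can find $V$ with $\dim V\le N\rho^{-1/2}\log(1+\rho)$ such that*
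$$\sum_i\frac{(w_i^\top v)^2}{\sigma_i^2}\le2\sqrt\rho\,\|v\|^2\qquad\text{for all }v\in V^\perp.\tag{6}$$

*Proof.* Start with $V=\{0\}$. While (6) fails, add to $V$ a unit vector $v\perp V$ for which the left side is at least $\sqrt\rho$. Each $\sigma_i^2$ falls by $(w_i^\top v)^2$, so $\sum_i\log\sigma_i^2$ falls by at least $\sqrt\rho$. Since $\eta^2\le\sigma_i^2\le1+\eta^2$, the total decrease is at most $N\log(1+\rho)$. ∎

Fix this $V$. With $\ell(a)=-\log P(|Z|<|a|)$, define
$$\Psi(y)=\tfrac12\|y\|^2+\dim V\log\tfrac1\eta+\sum_i\ell\big(h_i(y)/\sigma_i\big).$$

**Lemma 4.** *Every $y$ satisfies $\operatorname{cost}(\zeta(y))\le\Psi(y)$.*

*Proof.* We may assume that all $h_i(y)\ne0$. Let $S=\{x:|w_i^\top x|<|h_i(y)|\ \forall i\}$. The pattern is constant on $y+S$. Since $S$ is symmetric,
$$\gamma(y+S)=e^{-\|y\|^2/2}\int_S\cosh(y^\top x)\,d\gamma\ge e^{-\|y\|^2/2}\gamma(S).$$
Let $\nu=\mathcal N(0,\Pi+\eta^2(I-\Pi))$. Comparing densities gives $\gamma(S)\ge\eta^{\dim V}\nu(S)$. Under $\nu$, the variance of $w_i^\top x$ is at most $\sigma_i^2$. Šidák's inequality gives $\nu(S)\ge\prod_ie^{-\ell(h_i(y)/\sigma_i)}$. ∎

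Conversely, a likely pattern yields a short vector with many large margins. Call neuron $i$ *exposed* if $\|\Pi w_i\|\ge\eta$.

**Lemma 5.** *If $\operatorname{opt}\le k$, there is $y^*$ with $\|y^*\|^2\le2k$ such that $|h_i(y^*)|>r\sigma_i$ for all but at most $N\rho^{-2/5}$ exposed neurons.*

*Proof.* Choose signs $s_i$ so that $K=\{x:s_ih_i(x)\ge0\ \forall i\}$ has $\gamma(K)\ge e^{-k}$. For $y\in V$, define
$$K_y=\{v\in V^\perp:y+v\in K\},\qquad F(y)=-\log\gamma(K_y),$$
using the standard Gaussian measure on $V^\perp$. The function $F$ is nonnegative, and it is convex by Prékopa's theorem.

Let $\mu$ be the law of the $V$-component of $x$ given $x\in K$, and let $y^*$ be its mean. Its density with respect to the standard Gaussian on $V$ is $e^{-F}/\gamma(K)$. Hence $\mathrm{KL}(\mu\|\gamma)+E_\mu F=-\log\gamma(K)$. Jensen's inequality and (1) give
$$\tfrac12\|y^*\|^2+F(y^*)\le k.$$

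Let $G$ be standard Gaussian on $V^\perp$, and let $G'$ be its nearest point in $K_{y^*}$. The negative part of $X_i=s_ih_i(y^*+G)/\sigma_i$ is at most $|w_i^\top(G-G')|/\sigma_i$. By (6) and (1),
$$\sum_iP(X_i\le-1)\le2\sqrt\rho\,E\|G-G'\|^2\le4N\rho^{-1/2}.$$
If $i$ is exposed and $|h_i(y^*)|\le r\sigma_i$, then $X_i$ is Gaussian with mean at most $r$ and variance at least $1/2$. For such $i$,
$$P(X_i\le-1)\ge\Phi\big(-\sqrt2(r+1)\big)=\rho^{-1/16+o(1)}\ge4\rho^{-1/10}.$$
The last two displays bound the number of these neurons by $N\rho^{-2/5}$. ∎

Lemma 5 shows that the following semidefinite constraints on $(m,Y,\xi)$ are feasible, where $i$ ranges over the exposed neurons:
$$\begin{gathered}Y\succeq mm^\top,\qquad\operatorname{tr}Y\le3k,\qquad\xi_i\ge0,\qquad\sum_i\xi_i\le\lceil2N\rho^{-2/5}\rceil,\\ w_i^\top Yw_i+2b_iw_i^\top m+b_i^2\ge r^2\sigma_i^2(1-\xi_i).\end{gathered}\tag{7}$$
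Indeed, take $m=y^*$ and $Y=y^*y^{*\top}$, and let $\xi$ indicate the exceptions.

> **Algorithm 1: Estimate mode**
>
> **Require:** one hidden layer $\{w_i,b_i\}$ and $\rho$
> **Ensure:** a point $y$ and its pattern $\zeta(y)$
>
> 1. Compute $V$ by Lemma 3, and set $\Gamma=(I-\Pi)+\eta^2\sum_iw_iw_i^\top$.
> 2. Find a solution of (7).
> 3. If the network is centered, form the law $\mathcal N(0,t^2Y+\Gamma)$ with $t=\lceil(\rho/r)^{1/3}\rceil$.
> 4. Otherwise, form the laws $\mathcal N\big(m,4^j(Y-mm^\top+\Gamma)\big)$ for $0\le j<J=\lfloor\frac18\log_2\rho\rfloor$.
> 5. For each law, find a point with small $\Psi$ by conditional expectations (Appendix B). Return the best point.

To analyze the rounding, write $L(\alpha,\beta)=E\,\ell(\alpha+\beta Z)$ and $\log^+=\max(\log,0)$.

**Lemma 6.** *For $\beta>0$,*
$$L(\alpha,\beta)\le\min\{C/\beta,\ 2+\log^+(1/\beta)\}.\tag{8}$$
*If also $\alpha^2+\beta^2\ge r^2/4$, then*
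$$\frac1J\sum_{j=0}^{J-1}L(\alpha,2^j\beta)\le\frac C{rJ}+\ell(r/6).\tag{9}$$

*Proof.* The function $\ell$ is even and decreases in $|a|$. It has Gaussian tails and satisfies $\ell(a)\le1+\log^+(1/|a|)$, so it is integrable. The density of $\alpha+\beta Z$ is at most $1/(2\beta)$, which gives the first bound in (8). The second follows from
$$E\log^+\frac1{|\alpha+\beta Z|}\le\int_0^\infty\min\{1,e^{-s}/\beta\}\,ds\le1+\log^+\frac1\beta.$$

If $\beta\ge r/3$, then (9) follows by summing (8). Otherwise $|\alpha|\ge r/3$. For $|a|\ge|\alpha|/2$, we have $\ell(a)\le\ell(r/6)$. For $|a|<|\alpha|/2$, the density of $\alpha+2^j\beta Z$ at $a$ is at most $2x_j\phi(x_j)/|\alpha|$, where $x_j=|\alpha|/(2^{j+1}\beta)$. The $x_j$ form a geometric sequence and $x\phi(x)\le C\min(x,1/x)$, so $\sum_jx_j\phi(x_j)\le C$. Integrability of $\ell$ now gives (9). ∎

*Proof of Proposition 3.* By Lemma 4 and Appendix B, it suffices to bound $E\Psi$ under one of the laws in Algorithm 1. Each law has covariance at least $\Gamma$. We divide the neurons into three groups.

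If $i$ is not exposed, then $\sigma_i^2\le2\eta^2$ and $\|(I-\Pi)w_i\|^2\ge1/8$. The standard deviation of $h_i(y)/\sigma_i$ is at least $1/(4\eta)$. By (8), these neurons contribute $O(N\eta)$ in total.

At most $3N\rho^{-2/5}$ exposed neurons have $\xi_i>3/4$. For each of them, the standard deviation is at least $\eta\|w_i\|^2/\sigma_i\ge\eta/6$, so it contributes $O(\log\rho)$. These two groups, the term $\dim V\log(1/\eta)$, and $\operatorname{tr}\Gamma$ total $O(N\rho^{-2/5}\log\rho)$. This is within both claimed bounds.

By (7), every remaining neuron satisfies
$$h_i(m)^2+w_i^\top(Y-mm^\top)w_i\ge r^2\sigma_i^2/4.\tag{10}$$

In the centered case, (10) reads $w_i^\top Yw_i\ge r^2\sigma_i^2/4$. By (8), each such neuron contributes $O(1/(tr))$. Therefore
$$E\Psi\le C\Big(\frac{t^2N}\rho+\frac N{tr}+N\rho^{-2/5}\log\rho\Big)\le\frac{CN}{(\rho\log\rho)^{1/3}}.$$

In the general case, $4^j\le\rho^{1/4}$, so
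$$E\|y\|^2\le3k+\rho^{1/4}(3k+\operatorname{tr}\Gamma)=O(N\rho^{-1/4}\log\rho).$$
By (10), inequality (9) applies to each remaining neuron. Since $\ell(r/6)\le\rho^{-c}$ and $rJ\ge c\log^{3/2}\rho$, the average of $E\Psi$ over $j$ is at most $CN/\log^{3/2}\rho$. ∎

The exponent $3/2$ has the same origin in both bounds. One factor $\log\rho$ counts the available scales, and one factor $\sqrt{\log\rho}$ is the margin that makes a neuron nearly deterministic.

### 4.2 Two hidden layers

**Proposition 4.** *For every $\delta>0$ there are a constant $\rho$ and a randomized polynomial-time algorithm with the following property. Given two hidden layers of width $n\ge\rho$ with $\operatorname{opt}\le n/\rho$, it returns a pattern of cost at most $(1+\delta)\,n\log2$ with probability at least $3/4$.*

*Proof.* The first layer alone has a pattern of cost at most $n/\rho$. Algorithm 1 applied to it gives $y$ with $\Psi(y)\le\varepsilon n$, where $\varepsilon=C/\log^{3/2}\rho$. Draw $x$ from $\mu=\mathcal N(y,\Pi+\eta^2(I-\Pi))$ and return its full pattern. The formula for the divergence between Gaussians gives
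$$\mathrm{KL}(\mu\|\gamma)\le\tfrac12\|y\|^2+\dim V\log\tfrac1\eta\le\varepsilon n.$$

First-layer neuron $i$ differs at $x$ and $y$ with probability at most $\ell(h_i(y)/\sigma_i)$. By Markov's inequality, with probability at least $0.9$ the output lies in the family $\mathcal F$ of patterns with at most $10\varepsilon n$ such differences. Writing $H$ for binary entropy, we have $\log|\mathcal F|\le nH(10\varepsilon)+n\log2$.

Put $s=10(\varepsilon n+1)$. Let $A$ be the set of inputs whose pattern lies in $\mathcal F$ and has cost above $\log|\mathcal F|+s$. Then $\gamma(A)\le e^{-s}$. The data processing inequality gives $\mathrm{KL}(\mu\|\gamma)\ge s\mu(A)-\log2$, so $\mu(A)\le0.1$. With probability at least $0.8$, the output therefore has cost at most $n\log2+nH(10\varepsilon)+s$. For large $\rho$, this is at most $(1+\delta)\,n\log 2$. ∎

## 5 Conclusion

We determined how far the search for probable activation patterns proposed in [2] can be improved in polynomial time. For one hidden layer, the attainable cost has order $N/\log^{3/2}\rho$, or $N/(\rho\log\rho)^{1/3}$ in the centered case, and a sample-free method achieves it. For two hidden layers of equal width, the attainable cost is asymptotically one bit per second-layer neuron. These are worst-case results, and the hard networks have input dimension comparable to their width. The exact threshold for deeper networks remains open, as does the question of which properties of trained networks make the search easier.

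## Appendix A: Extension to Gaussian Mixtures

The lower bounds already hold for one component. For Proposition 3, consider the input law $\sum_{j=1}^K\alpha_j\mathcal N(\mu_j,A_jA_j^\top)$ with rational parameters, and suppose that $\operatorname{opt}+\log K\le N/\rho$. Some component contributes at least $e^{-N/\rho}$ to the best pattern. That component has $\log(1/\alpha_j)\le N/\rho$, and its own optimum is at most $N/\rho$.

For each component, substitute $x=\mu_j+A_jx'$ and run Algorithm 1, skipping components for which no solution of (7) is found. Return the pattern that minimizes $\Psi+\log(1/\alpha_j)$. By Lemma 4, the guarantee increases by only $O(N/\rho)$. The centered bound applies when every component has centered pre-activations.

## Appendix B: Implementation Details

**The subspace.** Condition (6) is a rational positive semidefiniteness test. If it fails, approximate a top eigenvector of $\sum_i\Pi w_iw_i^\top\Pi/\sigma_i^2$, a matrix of norm at most $N$. Entries with $O(\log(Nd))$ bits suffice for a Rayleigh quotient of at least $\sqrt\rho$, and projecting onto $V^\perp$ does not decrease this quotient. Thus $V$ is spanned by vectors of short bit length, and $\Pi$ has polynomial bit length throughout.

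**The relaxation.** In the feasible point given after (7), add a small inverse polynomial to each $\xi_i$ and to the diagonal of $Y$. All constraints then hold strictly. The feasible set is bounded and contains a ball of radius $2^{-\operatorname{poly}}$, so the ellipsoid method finds a rational feasible point in polynomial time [18].

**Conditional expectations.** For a rational covariance $\Sigma$, an $LDL^\top$ factorization with rounded square roots gives rational vectors $v_1,\dots,v_d$ with $\Sigma\preceq\sum_lv_lv_l^\top\preceq4\Sigma$. In Step 4, we factor once and scale by $2^j$. This replacement changes only constants in the proof of Proposition 3. We may thus write $y=y_0+\sum_lg_lv_l$ with independent standard normal $g_l$, and fix the $g_l$ in turn.

As a function of the next coordinate, the conditional expectation of $\Psi$ is a sum of at most $N+1$ nonnegative functions. One is quadratic, and the others have the form $L(\alpha+\alpha'g_l,\beta)$ with $\beta\ge0$. Each is monotone on either side of a single turning point. For $L$, this holds because $\ell$ is a mixture of indicators of symmetric intervals.

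Partition $\mathbb R$ into $B=20dN$ intervals of equal Gaussian mass, and pick a rational point in each. Call an interval *safe* if it has two neighbors and the closure of these three intervals contains no turning point. At most $4(N+1)+2\le10N$ intervals are unsafe.

Fix one summand. Its value at the point of a safe interval is at most its mean over the neighbor in the direction of increase. This assignment of neighbors is injective, since it is a fixed shift on each side of the turning point and never crosses that point. Sum over the safe intervals and over all summands. It follows that some chosen point has conditional expectation at most
$$\frac B{B-10N}=\Big(1-\frac1{2d}\Big)^{-1}$$
times the current one. Evaluating all candidates to additive error $1/d$ and keeping the best gives, after $d$ steps,
$$\Psi(y)\le2E\Psi+4.$$
The additive constant is absorbed because $N\ge\rho$.

**Numerical precision.** Each evaluation needs only one-dimensional Gaussian integrals. For $\beta>0$,
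$$\ell(\alpha+\beta z)\le1+\log^+\frac1\beta+\log^+\frac1{|z+\alpha/\beta|},$$
so truncating $\ell$ at a polynomially large level causes negligible error. The truncated integrand has polynomial total variation, and polynomially many Gaussian quantiles give the required accuracy. For $\beta=0$, we evaluate $\ell$ directly and reject infinite values.

Finally, the sample in Proposition 4 needs only polynomially many bits. The network's regions are cut out by $2^{O(n)}$ hyperplanes of polynomial bit length. By a union bound, sufficiently fine rounding changes the pattern with probability below $1/20$, which leaves success probability at least $3/4$.
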